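# Strongly Convex and Exp-Concave Elicitation of Real Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro and Frongillo proved that, over finitely many outcomes, a sufficiently smooth elicitable real-valued property has a convex loss. They asked when the loss can be strongly convex or exp-concave. We answer both questions with an explicit integral test, which is necessary and sufficient on any outcome space and assumes no smoothness. We also show that every identifiable property that is $K$-Lipschitz in total variation has a single loss that is both $1$-strongly convex and $K^{-2}$-exp-concave. This constant does not depend on the number of outcomes and is optimal already for three. Finally, each of the two classes of losses, when nonempty, has an extremal member. For the mean, these are squared loss and log loss.

## 1 Introduction

A loss function elicits a statistic, or *property*, when minimizing expected loss recovers it. Most elicitable properties have many such losses, and the choice among them affects what a learning algorithm can guarantee. Convexity makes optimization tractable. Strong convexity turns excess loss into a bound on squared estimation error. Exp-concavity gives regret against finitely many experts that does not grow with time.

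Finocchiaro and Frongillo [4] obtained convexity for smooth enough real properties of finitely many outcomes. They left open which conditions on a property give strong convexity, and how to characterize the properties with strongly convex or exp-concave losses [4, §6]. Some further condition is needed, since a property can satisfy all their hypotheses and have no strongly convex loss.

We strengthen their theorem in three ways.

1. We characterize the real properties that have a strongly convex loss, and those that have an exp-concave loss (Theorem 2). The outcome space is arbitrary, and the distributions form any convex class containing the point masses.
2. For Lipschitz properties we construct a loss that is strongly convex, exp-concave and bounded, and we determine the exact worst-case trade-off among the three constants (Theorem 3).
3. We show that there is a flattest $1$-strongly convex loss and a steepest $1$-exp-concave loss. Comparing them decides whether one loss can have both kinds of curvature (Theorem 4).

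Section 2 gives background and §3 the results. We explain the constructions informally in §4, work through examples in §5, and list open questions in §6. Proofs of the lemmas and propositions are in the Appendix.

**Notation.** For a function $F(r,y)$ of a report and an outcome, put $F_y=F(\cdot,y)$ and $F(r,p)=\mathbb E_{Y\sim p}F(r,Y)$. Primes denote derivatives, and "a.e." refers to Lebesgue measure on reports. The point mass at $y$ is $\delta_y$. Total variation distance is $d_{TV}(p,\tilde p)=\frac12\|p-\tilde p\|_1$. We take $0^0=1$.

## 2 Setting and Background

Let $\mathcal Y$ be a measurable space with measurable singletons. Let $\mathcal P$ be a convex set of distributions on $\mathcal Y$ that contains every $\delta_y$. A *property* is a map $\Gamma:\mathcal P\to\mathbb R$ whose range $\mathcal R$ is an interval with nonempty interior $I=(a,b)$. Write $\gamma_y=\Gamma(\delta_y)$.

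A *loss* is a map $L:\mathcal R\times\mathcal Y\to\mathbb R\cup\{\infty\}$ that is measurable in $y$, and integrable under every $p\in\mathcal P$ when $r\in I$.

**Definition 1.** A loss $L$ *elicits* $\Gamma$ if $\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$ for each $p\in\mathcal P$. We then say that $\Gamma$ *has* the loss $L$. The loss is *convex* if every $L_y$ is convex, *$m$-strongly convex* if every $L_y(r)-mr^2/2$ is convex, and *$\eta$-exp-concave* if every $e^{-\eta L_y}$ is concave. When $m$ or $\eta$ is omitted, some positive value is meant.

To cover losses with kinks, we use a one-sided form of identification.

**Definition 2.** A function $V:I\times\mathcal Y\to\mathbb R$, integrable under each $p\in\mathcal P$, is a *right identification function* for $\Gamma$ if
$$V(r,p)<0\ \text{ when } r<\Gamma(p),\qquad V(r,p)\ge0\ \text{ when } r=\Gamma(p),\qquad V(r,p)>0\ \text{ when } r>\Gamma(p).$$
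It is *monotone* if every $V_y$ is nondecreasing.

The oriented identification functions of [4, 9] are those with equality in the middle condition. Note that if $V$ exists, then
$$\text{for each } r\in I \text{ there are } y,z \text{ with } \gamma_y<r<\gamma_z. \tag{1}$$
Indeed, choose $\Gamma(p)<s<r<\Gamma(\tilde p)$. Then $V_y(s)>0$ for some $y$ and $V_z(r)<0$ for some $z$.

The next two lemmas collect standard facts in the form we need. The first is a version of Osband's principle [7] and of Lambert's separation argument [6]. A *weight* is a function $\lambda:I\to(0,\infty)$. Fix $r_0\in I$ throughout.

**Lemma 1.**

(a) *The right derivative of a convex loss eliciting $\Gamma$ is a monotone right identification function.*

(b) *If $V$ is a right identification function, every other one is $\lambda V$ for a weight $\lambda$.*

(c) *If $F$ is a monotone right identification function, then $\int_{r_0}^rF_y$ is a convex loss eliciting $\Gamma$, with right derivative $F$.*

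(d) *If $\mathcal Y$ is finite and $\Gamma$ is continuous with convex level sets, then $\Gamma$ has a right identification function.*

Elicitable properties have convex level sets [7], so (d) covers all continuous elicitable properties of finitely many outcomes. Once $V$ is fixed, the *weight of a convex loss* is the $\lambda$ for which its right derivative is $\lambda V$.

**Lemma 2.**

(a) *If $f$ is nondecreasing and $w>0$ is locally absolutely continuous on $I$, then $(wf)(t)-(wf)(s)\ge\int_s^t(wf'+w'f)$ for $s<t$.*

(b) *Let $q=0$ (respectively $q=2$). The right derivative $F$ of a $c$-strongly convex (respectively $c$-exp-concave) loss satisfies*
$$F_y'\ge c\,|F_y|^q\quad\text{a.e., for every } y. \tag{2}$$
*Conversely, if a monotone right identification function satisfies (2), its integral is $c$-strongly convex (respectively $c$-exp-concave).*

### 2.1 Relevant prior work

Osband [7], Lambert [6], and Steinwart et al. [9] describe the losses of a real property as integrals of weighted identification functions. Our starting point is the following result on choosing the weight.

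**Theorem 1** (Finocchiaro and Frongillo [4, Theorem 2]). *Let $\mathcal Y$ be finite, and let $\Gamma$ be continuous and nowhere locally constant, with a bounded oriented identification function $V$. Suppose each $V_y$ is continuous on $I$, is $C^1$ outside a finite set, and has nonnegative derivative near its zero wherever the derivative exists. Then $\Gamma$ has a convex loss.*

Barczy and Páles [1, Theorems 2.1 and 2.2] prove a closely related theorem for $\psi$-estimators on arbitrary sample spaces, under a $C^1$ hypothesis. They credit earlier work of Daróczy and Páles. Both [1] and [4] trap the logarithmic derivative of the weight between a bound from the positive $V_y$ and a bound from the negative ones. We use that idea throughout, and Proposition 1 is a derivative-free version of it. Neither paper bounds the curvature from below.

More is known about probability forecasts. Reid and Williamson [8] confine the normalized weights of convex binary proper losses between two extreme curves, which are forerunners of our weights $\lambda^\sharp$ and $\lambda^\flat$. Kamalaruban, Williamson, and Zhang [5] characterize exp-concavity of a given proper composite loss and construct links that achieve it. Vovk [10] and Cabrera Pacheco and Williamson [2] show that log loss is extremal among mixable proper losses. Here the property is general, no link is allowed, and the question is whether a suitable loss exists at all. To our knowledge, this had not been characterized.

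## 3 Main Result

By Lemmas 1 and 2, we must decide whether $F=\lambda V$ satisfies (2) for some weight making it monotone. We first describe all the weights that make it monotone. For $s<t$ in $I$, let
$$\alpha(s,t)=\sup_{y:\,\gamma_y\le s}\frac{V_y(s)}{V_y(t)},\qquad \beta(s,t)=\inf_{z:\,\gamma_z>t}\frac{V_z(s)}{V_z(t)},$$
$$A(s,t)=\sup\prod_{i=1}^n\alpha(t_{i-1},t_i),\qquad B(s,t)=\inf\prod_{i=1}^n\beta(t_{i-1},t_i).$$
The second line ranges over partitions $s=t_0<\dots<t_n=t$. Put $A(s,s)=B(s,s)=1$, and define
$$\lambda^\sharp(r)=\begin{cases}1/A(r,r_0)& r\le r_0\\ B(r_0,r)& r\ge r_0,\end{cases}\qquad \lambda^\flat(r)=\begin{cases}1/B(r,r_0)& r\le r_0\\ A(r_0,r)& r\ge r_0.\end{cases}$$

**Proposition 1.** *Let $V$ be a right identification function. Then $0<A\le B<\infty$, and $\lambda V$ is monotone if and only if*
$$A(s,t)\lambda(s)\le\lambda(t)\le B(s,t)\lambda(s)\quad\text{for all } s<t. \tag{3}$$
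*Both $U^\sharp=\lambda^\sharp V$ and $U^\flat=\lambda^\flat V$ are monotone. For every weight satisfying (3), the ratios $\lambda/\lambda^\sharp$ and $\lambda^\flat/\lambda$ are nondecreasing on $(a,r_0]$ and nonincreasing on $[r_0,b)$.*

We can now define the test. Given a monotone right identification function $U$, an exponent $q\in\{0,2\}$, and $\varepsilon>0$, set
$$\psi_y=\frac{\varepsilon|U_y|^q-U_y'}{U_y},\qquad \underline h(r)=\sup_{y:\,\gamma_y<r}\psi_y(r),\qquad \overline h(r)=\inf_{z:\,\gamma_z>r}\psi_z(r).$$
For uncountable $\mathcal Y$ these are essential envelopes. That is, $\underline h$ is the smallest measurable function, up to null sets, that dominates each $\psi_y$ a.e. on $(\gamma_y,b)$. It is the supremum of a countable subfamily, and $\overline h$ is defined likewise. Let
$$D_q(U,\varepsilon)=\int_I\operatorname{dist}\big(0,[\underline h(r),\overline h(r)]\big)\,dr,$$
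where the distance to an empty interval is $\infty$.

**Theorem 2.** *Let $\Gamma$ be any property.*

(a) *$\Gamma$ has a strongly convex loss if and only if it has a right identification function and $D_0(U^\sharp,\varepsilon)<\infty$ for some $\varepsilon>0$.*

(b) *$\Gamma$ has an exp-concave loss if and only if it has a right identification function and $D_2(U^\flat,\varepsilon)<\infty$ for some $\varepsilon>0$.*

*In the "if" directions, any monotone right identification function $U$ may replace $U^\sharp$ or $U^\flat$, and the curvature constant can be taken to be $\varepsilon e^{-D_q(U,\varepsilon)}$.*

*Proof.* A measurable $h:I\to\mathbb R$ satisfies $\underline h\le h\le\overline h$ a.e. exactly when
$$U_y'+hU_y\ge\varepsilon|U_y|^q\quad\text{a.e., for every } y. \tag{4}$$
Thus $D=D_q(U,\varepsilon)$ is finite exactly when (4) has an integrable solution.

Suppose $D<\infty$. Let $h(r)$ be the point of $[\underline h(r),\overline h(r)]$ nearest to $0$, and put $w(r)=\exp\int_{r_0}^rh$. Then $e^{-D}\le w\le e^D$, and $F=wU$ satisfies
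$$F_y'=w(U_y'+hU_y)\ge\varepsilon w^{1-q}|F_y|^q\ge\varepsilon e^{-D}|F_y|^q\quad\text{a.e.}$$
Lemma 2(a) shows that $F$ is monotone. Lemmas 1(c) and 2(b) give the loss.

Conversely, suppose the loss exists. Its right derivative $F$ is a monotone right identification function satisfying (2) for some $c>0$. If $q=0$, take $U=U^\sharp$ and write $F=vU$. If $q=2$, take $U=U^\flat$ and write $F=U/v$. In both cases Proposition 1 says that the positive function $v$ is nondecreasing up to $r_0$ and nonincreasing afterwards. With $C=v(r_0)$, we therefore have $v\le C$ and $\int_I|v'|\le2C$.

Inequality (2) becomes
$$vU_y'+v'U_y\ge c\quad(q=0),\qquad\qquad vU_y'-v'U_y\ge cU_y^2\quad(q=2).$$
Since $U_y'\ge0$, we may replace $vU_y'$ by $CU_y'$. This gives (4) with $\varepsilon=c/C$ and the integrable function $h=\pm v'/C$. ∎

We turn to a simple sufficient condition. Call $\Gamma$ *$K$-Lipschitz* if $|\Gamma(p)-\Gamma(\tilde p)|\le K\,d_{TV}(p,\tilde p)$ for all finitely supported $p,\tilde p$.

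**Proposition 2.** *Suppose $\Gamma$ is $1$-Lipschitz and has a right identification function. Then it has a monotone one, $U$, such that $S(r)=\sup_yU_y(r)-\inf_yU_y(r)$ is finite and*
$$U_y(t)-U_y(s)\ge\int_s^tS\quad\text{for all } y \text{ and } s<t. \tag{5}$$

**Theorem 3.** *Suppose $\Gamma$ is $K$-Lipschitz and has a right identification function. For each $\eta\in[0,K^{-2}]$, it has a loss that is $1$-strongly convex, is $\eta$-exp-concave, and satisfies*
$$0\le L\le\frac1\eta\log\frac1{1-\eta K^2}. \tag{6}$$
*The bound is read as $K^2$ at $\eta=0$ and as $\infty$ at $\eta=K^{-2}$. The range of $\eta$ cannot be enlarged, and the bound cannot be lowered for any $\eta$, even for smooth properties of three outcomes.*

*Proof.* We may assume $K=1$: if $\tilde L$ works for $\Gamma/K$ with parameter $\eta K^2$, then $K^2\tilde L(r/K,y)$ works for $\Gamma$.

*Normalization.* Take $U$ from Proposition 2, and put $M=\sup_yU_y$ and $N=-\inf_yU_y$. Both are positive by (1), and $S=M+N$. By (5),
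$$M(t)-M(s)\ge\int_s^tS,\qquad N(s)-N(t)\ge\int_s^tS. \tag{7}$$
Hence $0<\int_IS\le M(r)+N(r)=S(r)$ for every $r$. Scale $U$ so that $\inf S=1$. Then $b-a\le\int_IS\le1$.

Choose $s_n\in I$ with $S(s_n)\to1$ and $s_n\to r_1\in[a,b]$. Let $T(r)=|\int_{r_1}^rS|$. Applying (7) between $s_n$ and $r$ and taking limits gives
$$0<N(r)\le1-T(r)\ \text{ on }(r_1,b),\qquad 0<M(r)\le1-T(r)\ \text{ on }(a,r_1). \tag{8}$$

*The weight.* Define
$$\mu(r)=e^{|r-r_1|}\Big(1-\Big|\int_{r_1}^re^{-|s-r_1|}S(s)\,ds\Big|\Big).$$
Since $S\ge1$, we have $0<1-T\le\mu\le1$ on $I$. Also $\mu'=\mu-S$ a.e. to the right of $r_1$, and $\mu'=S-\mu$ a.e. to its left.

Fix $y$. Put $u=U_y(r)$ to the right of $r_1$ and $u=-U_y(r)$ to its left. By (8), $-\mu\le u\le S$. On both sides, a.e.,
$$Q:=\mu S-\mu'U_y=\mu^2+(\mu+u)(S-\mu)=u^2+(\mu+u)(S-u). \tag{9}$$
Therefore $Q\ge\max(\mu^2,u^2)$.

Let $\nu=1-\eta+\eta\mu$ and $F=U/\nu$. From (5) we have $U_y'\ge S$ a.e., so
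$$\nu^2F_y'=\nu U_y'-\nu'U_y\ge(1-\eta)S+\eta Q\ge\max(1-\eta+\eta\mu^2,\ \eta u^2)\ge\max(\nu^2,\ \eta u^2).$$
The last step uses convexity of the square. Thus $F_y'\ge\max(1,\eta F_y^2)$ a.e. By Lemmas 1 and 2, $F$ is monotone, and its integral elicits $\Gamma$ with both curvature bounds.

*The range.* Subtract from each $\int_{r_0}^rF_y$ its infimum over $r$. This infimum is measurable in $y$, since rational $r$ suffice. By convexity its size is at most $(b-a)|F_y(r_0)|$, which is bounded in $y$. The resulting loss is $L(r,y)=\int_{\gamma_y}^rF_y\ge0$.

Put $\Phi(x)=\int_0^x(1-\eta t)^{-1}dt$. Since $|U_y|\le S$ and $\nu\ge1-\eta T$,
$$L\le\int_I\frac{S}{1-\eta T}=\Phi(T(a))+\Phi(T(b))\le\Phi(1).$$
Here we used that $T(a)+T(b)\le1$ and that $\Phi$ is increasing and convex with $\Phi(0)=0$. This proves (6). Optimality is proved in Example 1 of §5. ∎

For finite $\mathcal Y$, Lemma 1(d) shows that Theorem 3 applies to every Lipschitz property with convex level sets. This strengthens the conclusion of [4, Corollary 2] and removes its assumptions of a nonvanishing gradient, a bounded second derivative, and a differentiable right inverse.

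Our last theorem concerns the best loss for an individual property. The excess loss of a report $r\in I$ is $\big|\int_{\Gamma(p)}^r\lambda(s)\,|V(s,p)|\,ds\big|$. A pointwise comparison of weights therefore compares excess losses for all $r$ and $p$ at once.

**Theorem 4.**

(a) *If $\Gamma$ has a strongly convex loss, then the weights of its $1$-strongly convex losses have a pointwise least member $\lambda_*$.*

(b) *If $\Gamma$ has an exp-concave loss, then the weights of its $1$-exp-concave losses have a pointwise greatest member $\lambda^*$.*

(c) *Suppose both exist, and let $\kappa=\inf_I\lambda^*/\lambda_*$. One loss can be both strongly convex and exp-concave if and only if $\kappa>0$. In that case the supremum of $m\eta$ over $m$-strongly convex, $\eta$-exp-concave losses lies in $[\kappa/4,\kappa]$.*

*Proof.* Consider all $y$ and all $s,t\in I$ with $s$ strictly between $\gamma_y$ and $t$. For monotone $F=\lambda V$, inequality (2) with $c=1$ is equivalent to
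$$\lambda(t)|V_y(t)|\ge\lambda(s)|V_y(s)|+|t-s|\qquad(q=0),$$
$$\frac1{\lambda(s)|V_y(s)|}\ge\frac1{\lambda(t)|V_y(t)|}+|t-s|\qquad(q=2).$$
For the second line, note that $-1/F_y$ is nondecreasing on each side of $\gamma_y$, with derivative $F_y'/F_y^2$.

The first line and (3) pass to pointwise infima of weights. By (1), the first line also keeps the infimum positive. The second line and (3) pass to pointwise suprema, and the second line keeps the supremum finite. This proves (a) and (b).

For (c), the weight of an $m$-strongly convex, $\eta$-exp-concave loss satisfies $m\lambda_*\le\lambda\le\lambda^*/\eta$. Hence $m\eta\le\kappa$. If $\kappa>0$, take $\lambda=\sqrt{\kappa\lambda_*\lambda^*}$, which satisfies (3). Put $f=\kappa\lambda_*V_y$, $g=\lambda^*V_y$, and $F=\lambda V$, so that $|f|\le|F_y|\le|g|$. Then a.e.
$$\frac{F_y'}{|F_y|}=\frac12\Big(\frac{f'}{|f|}+\frac{g'}{|g|}\Big)\ge\frac12\Big(\frac\kappa{|f|}+|g|\Big)\ge\frac12\Big(\frac\kappa{|F_y|}+|F_y|\Big).$$
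This gives $m=\kappa/2$ and $\eta=1/2$. ∎

With finitely many outcomes, the test in Theorem 2 often reduces to the edges of the simplex. For $\gamma_y<r<\gamma_z$, let
$$\pi(r)=\pi_{yz}(r)=\max\{t\in[0,1]:\Gamma((1-t)\delta_y+t\delta_z)\le r\}=\frac{U_y(r)}{U_y(r)+|U_z(r)|}$$
be the inverse of $\Gamma$ along an edge. The inequality $\psi_y\le\psi_z$ rearranges to
$$\frac{\pi'}{\pi(1-\pi)}\ge\varepsilon\big(U_y^{\,q-1}+|U_z|^{q-1}\big). \tag{10}$$
Let $\omega(t)=t^i(1-t)^j$, where $i$ is the indicator of $\gamma_y=a$ and $j$ is the indicator of $\gamma_z=b$.

**Corollary 1.** *Let $\mathcal Y$ be finite, and let $\Gamma$ be continuous with convex level sets.*

(a) *If $\Gamma$ has a strongly convex loss, then $\pi'\ge c\,\omega(\pi)$ a.e. on every edge, for some $c>0$. The converse holds if each of $a$ and $b$ equals $\gamma_y$ for exactly one $y$.*

(b) *If $\Gamma$ has an exp-concave loss, then $\pi'\ge c\,\pi(1-\pi)$ a.e. on every edge, for some $c>0$. The converse holds if $\Gamma$ has a convex loss that is Lipschitz in the report.*

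*Proof.* Let $U$ be monotone and fix an edge. Comparing with one point of $(\gamma_y,\gamma_z)$ shows that, on this interval, $U_y+|U_z|$ is bounded away from zero and $\min(U_y,|U_z|)$ is bounded above.

(a) For $(i,j)=(0,0),(1,0),(0,1),(1,1)$, the function $W=\omega(\pi)(U_y+|U_z|)$ equals, respectively,
$$U_y+|U_z|,\qquad U_y,\qquad |U_z|,\qquad \frac{U_y|U_z|}{U_y+|U_z|}.$$
In each case $W$ is bounded above. It is also bounded away from zero when $r$ stays in a compact subset of $I$. For $q=0$, (10) reads $\pi'W\ge\varepsilon\,\omega(\pi)$. The derivative of an $\varepsilon$-strongly convex loss has $\psi_y\le0\le\psi_z$, which proves necessity.

For the converse, take $U=U^\sharp$. Choose $a<a'<r_0<b'<b$ with no $\gamma_y$ in $(a,a']\cup[b',b)$. For small $\varepsilon$, (10) holds on $[a',b']$ for every edge. There $\underline h\le\overline h$, and both lie between the integrable functions $\psi_y,\psi_z$ of the two extreme outcomes.

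On $(a,a']$ only one $U_y$ is positive. By the definition of $\lambda^\sharp$ it is a constant $u$, so $\underline h=\varepsilon/u$. Every other outcome $z$ has
$$\psi_z=\frac{\pi'}{\pi(1-\pi)}-\frac\varepsilon{|U_z|}\ge c-\frac\varepsilon{|U_z(a')|}\ge\frac\varepsilon u$$
for small $\varepsilon$. The integrand of $D_0$ thus equals $\varepsilon/u$ on $(a,a']$. The interval $[b',b)$ is symmetric, and $I$ is bounded, so $D_0<\infty$.

(b) Necessity follows in the same way from (10) with $q=2$ and the lower bound on $U_y+|U_z|$. Conversely, let $U$ be monotone with $|U|\le G$. Then (10) holds with $\varepsilon=c/(2G)$. Also $\underline h\le\varepsilon G$ and $\overline h\ge-\varepsilon G$. Hence $D_2(U,\varepsilon)\le\varepsilon G(b-a)$. ∎

Theorem 3 also gives a regression guarantee stated in terms of the property alone.

**Corollary 2.** *Let $\Gamma$ be as in Theorem 3, and let $\mathcal H$ be a finite class of $\mathcal R$-valued predictors. In round $t$ a learner sees $x_t$, predicts $\hat r_t$, and observes $Y_t$, whose conditional law is $p_t\in\mathcal P$. Suppose a fixed $g\in\mathcal H$ has $g(x_t)=\Gamma(p_t)$ in all rounds. Then the learner can ensure, for every $n$,*
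$$\mathbb E\sum_{t=1}^n\big(\hat r_t-\Gamma(p_t)\big)^2\le2K^2\log|\mathcal H|.$$

*Proof.* Use the loss of Theorem 3 with $\eta=K^{-2}$. For an $\eta$-exp-concave loss, the exponentially weighted average forecaster has cumulative loss at most that of $g$ plus $\eta^{-1}\log|\mathcal H|$ [3, §3.3]. The expected loss of $g$ is finite, because $0\le L(\Gamma(p),p)\le\sup_yL(r_0,y)<\infty$. Take expectations and use $L(r,p)-L(\Gamma(p),p)\ge\frac12(r-\Gamma(p))^2$. ∎

## 4 Proof Sketch and Intuition

**Two function case.** A weight cannot change the ratio of a positive $U_y$ to a negative $U_z$. The logarithmic growth rate of that ratio is the left side of (10). A weight only divides this growth between the two outcomes, and the right side of (10) is the total they need.

**General case.** Even if (10) holds for every pair, the required adjustments may accumulate until the weight tends to zero or infinity, and this can destroy the curvature. The integral $D_q$ measures the accumulation. For an arbitrary $U$, its divergence might only reflect a poor starting weight. Proposition 1 removes that ambiguity: relative to $U^\sharp$ or $U^\flat$, every admissible correction $v$ has bounded variation, so divergence is a real obstruction.

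**The Lipschitz case.** Moving mass $\tau$ between two outcomes can change the expected identification value by nearly $\tau S$, while it moves the property by at most $\tau$. The expected slope must therefore be at least $S$. Proposition 2 reweights so that each outcome has this slope. We then divide by a solution of $\mu'=\pm(\mu-S)$, chosen so that both factorizations in (9) hold.

**Hurdles and technicalities.** Identification functions may have jumps or singular parts. The products defining $A$ and $B$ account for these. Once $U$ is monotone, Lemma 2(a) shows that its singular part can only add curvature, so derivatives a.e. suffice.

## 5 Examples

**1. Optimality in Theorem 3.** Let $\mathcal Y=\{1,2,3\}$ and $0<\sigma<1/2$. Choose a smooth nondecreasing $k$ on $[0,1]$ that equals $0$ on $[0,\sigma]$ and $1/\sigma$ on $[\sigma+\sigma^2,1]$. Let $u(p)\in[0,1]$ solve $u+p_1k(u)=p_3$, and define
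$$\Gamma(p)=\rho(u(p)),\qquad\rho(u)=\int_0^u\frac{dv}{1+k(v)}.$$
This property is smooth, with oriented identification function $V(\rho(u),\cdot)=(u+k(u),\,u,\,u-1)$.

Differentiating along a direction $d$ with $\sum_i d_i=0$ gives $(1+p_1k')\dot u=d_3-kd_1$. The right side has size at most $(1+k)\|d\|_1/2$, so $\Gamma$ is $1$-Lipschitz.

Let $F=\lambda V$ be the right derivative of a $1$-strongly convex, $\eta$-exp-concave loss for $\Gamma$. Put $s=\rho(\sigma+\sigma^2)\ge\sigma$. Since $F_2$ is positive on $(0,b)$ with slope at least $1$, we have $F_2(s)\ge\sigma$. Hence $\lambda(s)\ge1/(1+\sigma)$ and $F_1(s)\ge1/(\sigma(1+\sigma))$. Also $b-s=\sigma(1-\sigma-\sigma^2)/(1+\sigma)$. Therefore
$$x:=F_1(s)(b-s)\ge\frac{1-\sigma-\sigma^2}{(1+\sigma)^2}.$$
Exp-concavity gives $0<1/F_1(r)\le1/F_1(s)-\eta(r-s)$ on $(s,b)$. It follows that $\eta x\le1$ and $\int_s^bF_1\ge\Phi(x)$.

The lower bound on $x$ tends to $1$ as $\sigma\to0$. So no $\eta>1$, and no bound smaller than $\Phi(1)$, works for all these properties. Rescaling handles general $K$ and completes the proof of Theorem 3.

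**2. The mean.** Let $\mathcal Y=[0,1]$ and $V(r,y)=r-y$. A $1$-strongly convex loss has $F_0(r)\ge r$, so $\lambda\ge1$. The loss $(r-y)^2/2$ attains this.

For a $1$-exp-concave loss, (10) on the edge $\{0,1\}$ gives $\lambda\le1/(r(1-r))$ a.e., and hence everywhere by monotonicity of $F_0$. The log loss $-y\log r-(1-y)\log(1-r)$ attains this, and it is $1$-exp-concave because $r^y(1-r)^{1-y}$ is concave. These are the two extremal losses of Theorem 4.

**3. Power means and the entropic risk.** Let $\mathcal Y=I$, let $g:I\to(0,\infty)$ be an increasing $C^1$ bijection, and put $\Gamma(p)=g^{-1}(\mathbb E_p\,g(Y))$ wherever the expectation is finite. Take $V(r,y)=g(r)-g(y)$ and $g(r_0)=1$. Then $A(s,t)=g(s)/g(t)$ and $B=1$. So $U^\sharp=V/g(r)$ to the left of $r_0$, and $U^\sharp=V$ to its right.

Take $q=0$. On the right, $[\underline h,\overline h]$ contains $0$ if $g'\ge\varepsilon$ and is empty otherwise. On the left, with $\ell=g'/g$, we have $\psi_y=\ell+(\varepsilon-\ell)/U^\sharp_y$, and $U^\sharp_y$ ranges over $(-\infty,1)$. The interval is thus $[\varepsilon,\ell]$ if $\ell\ge\varepsilon$ and is empty otherwise. A strongly convex loss therefore exists exactly when
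$$a>-\infty,\qquad\inf_{r<r_0}g'/g>0,\qquad\inf_{r>r_0}g'>0.$$
The power mean $(\mathbb EY^k)^{1/k}$ on $(0,\infty)$, with $k>0$, has one exactly when $k\ge1$. The entropic risk $\log\mathbb Ee^Y$ on $\mathbb R$ has none: its intervals are nonempty for $\varepsilon\le1$, but the integral diverges.

**4. Neither kind of curvature implies the other.** On $\mathcal Y=\{0,1,2\}$, the property identified by $(r-y)^3$ satisfies the hypotheses of Theorem 1. By Corollary 1(b) it has an exp-concave loss, since $\pi'/(\pi(1-\pi))=3/(r-y)+3/(z-r)$. By Corollary 1(a) it has no strongly convex loss, since $\pi_{12}'(r)\to0$ and $\omega(\pi_{12}(r))\to1$ as $r\downarrow1$.

For the other direction, take three outcomes and $V(r,\cdot)=(rk(r),\,r,\,r-1)$ on $I=(0,1)$. Here $k$ is nondecreasing, right-continuous, and equal to $1$ on $(0,\frac12]$. The integral of $V$ is $1$-strongly convex. With $r_0=\frac12$, we have $U^\flat=V/\max(r,1-r)$ up to a constant factor. For $q=2$ and $\varepsilon\le1$, the integrand of the test is $\varepsilon$ to the left of $r_0$. To the right,
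$$\underline h=\max(\varepsilon,\ \varepsilon k-k'/k),\qquad\overline h\ge1+\frac1{1-r}.$$
If $k(r)=1/(2(1-r))$ there, the integral is finite and an exp-concave loss exists. Now round this $k$ down to a power of two. Then $k'=0$ a.e., so $\underline h\ge\varepsilon/(4(1-r))$ for every $\varepsilon>0$, and no exp-concave loss exists. Both versions satisfy the edge condition of Corollary 1(b), so edges alone cannot replace the integral test.

## 6 Conclusion and future work

Whether a real property has a strongly convex or an exp-concave loss is decided by one integral in each case. For Lipschitz identifiable properties both are available at once, with optimal constants that do not depend on the outcome space. Several questions remain.

**The joint constant.** Theorem 4 determines the best product $m\eta$ for an individual property only within a factor of four.

**Smaller classes of distributions.** Our arguments use point masses. Without them, a loss is constrained only through its expectations, and curvature for each outcome may require other conditions.

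**Upper bounds on curvature.** Gradient methods also benefit from an upper bound on $L_y''$. We have not determined the best condition number available for a given property.

## A Proving the Propositions

*Proof of Proposition 1.* Let $\gamma_y\le s<t<\gamma_z$. The distribution $p$ proportional to $|V_z(s)|\delta_y+V_y(s)\delta_z$ has $V(s,p)=0$. Hence $\Gamma(p)=s$ and $V(t,p)>0$, which rearranges to
$$V_y(s)/V_y(t)<V_z(s)/V_z(t).$$
Together with (1), this gives $0<\alpha\le\beta<\infty$.

For $s<t<u$, the definitions give $\alpha(s,u)\le\alpha(s,t)\alpha(t,u)$ and $\beta(s,u)\ge\beta(s,t)\beta(t,u)$. Refining a partition can therefore only raise its $\alpha$-product and lower its $\beta$-product. Common refinements show that $\alpha\le A\le B\le\beta$. Inserting $t$ into partitions of $[s,u]$ shows that
$$A(s,u)=A(s,t)A(t,u),\qquad B(s,u)=B(s,t)B(t,u). \tag{11}$$

The inequality $\lambda(s)V_y(s)\le\lambda(t)V_y(t)$ holds by the signs when $s<\gamma_y\le t$. For all other outcomes together, it is equivalent to $\alpha(s,t)\le\lambda(t)/\lambda(s)\le\beta(s,t)$. Multiplying along partitions shows that these bounds hold for all $s<t$ exactly when (3) does.

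By (11), the ratio $\lambda^\sharp(t)/\lambda^\sharp(s)$ equals $A(s,t)$ if $t\le r_0$, equals $B(s,t)$ if $s\ge r_0$, and equals $A(s,r_0)B(r_0,t)$ otherwise. Each value lies in $[A(s,t),B(s,t)]$, so $U^\sharp$ is monotone. Comparing the first two cases with (3) gives the claim about $\lambda/\lambda^\sharp$. Exchanging $A$ and $B$ gives the claims about $\lambda^\flat$. ∎

*Proof of Proposition 2.* Start from any monotone right identification function $U$, which exists by Proposition 1.

*A bound for four outcomes.* Fix outcomes $y,z,x,\tilde x$, and let $E$ be the set they form. Let $r\in(\gamma_y,\gamma_z)$ be a point where $U_e$ is differentiable for all $e\in E$. Suppose $p$ has support exactly $E$ and $U(r,p)=0$, so that $\Gamma(p)=r$.

For small $\tau>0$, the distribution $p+\tau(\delta_{\tilde x}-\delta_x)$ has property value at most $r+\tau$. Hence
$$0\le U(r+\tau,p)-U(r,p)-\tau\big(U_x(r+\tau)-U_{\tilde x}(r+\tau)\big).$$
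Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\sum_ep_eU_e'(r)\ge U_x(r)-U_{\tilde x}(r)$.

Since $U_y(r)>0>U_z(r)$, such $p$ exist. They are then dense among the distributions on $E$ with $U(r,p)=0$. Passing to the one supported on $\{y,z\}$ yields
$$\frac{|U_z|U_y'+U_yU_z'}{U_y+|U_z|}\ge U_x-U_{\tilde x}\quad\text{a.e. on }(\gamma_y,\gamma_z). \tag{12}$$

*Passing to $S$.* Choose a countable $\mathcal Y_0\subseteq\mathcal Y$ over which $U_x(r)$ has the same supremum and infimum as over $\mathcal Y$, at every rational $r\in I$. By (1) and (12), the supremum and infimum over $\mathcal Y_0$ are finite a.e. They are monotone, so they are finite everywhere. The envelopes over $\mathcal Y$ are also monotone and agree with them on the rationals. They are therefore finite too, and the two pairs agree outside a countable set.

Thus $S$ is locally bounded, and (12) holds with $S$ on the right. Equivalently,
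$$\frac{S-U_y'}{U_y}\le\frac{S-U_z'}{U_z}\quad\text{a.e. on }(\gamma_y,\gamma_z). \tag{13}$$

*Reweighting.* Let $h(r)$ be the essential supremum of the left side of (13) over $y$ with $\gamma_y<r$. By (13), $U_x'+hU_x\ge S$ a.e. for every outcome $x$. Any compact subinterval of $I$ lies in some $(\gamma_y,\gamma_z)$, by (1). On it, $h$ lies between the two sides of (13), which are integrable.

So $w(r)=\exp\int_{r_0}^rh$ is positive and locally absolutely continuous. Lemma 2(a) gives
$$(wU_x)(t)-(wU_x)(s)\ge\int_s^twS.$$
Since $wS=\sup_xwU_x-\inf_xwU_x$, the function $wU$ satisfies (5). ∎

It remains to prove the two background lemmas.

*Proof of Lemma 1.* (a) By convexity, the small right difference quotients of $L_y$ at $r\in I$ lie between two fixed difference quotients, both integrable. So right differentiation commutes with expectation. The required signs hold because $L(\cdot,p)$ is convex with unique minimizer $\Gamma(p)$.

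(b) Let $\gamma_x\le r<\gamma_z$. The set of $t\ge0$ with $\Gamma\big((\delta_x+t\delta_z)/(1+t)\big)>r$ is $\big(V_x(r)/|V_z(r)|,\infty\big)$. Thus $\Gamma$ determines all these ratios. By (1), they determine $V(r,\cdot)$ up to a positive factor.

(c) On $[s,t]\subset I$ we have $|F_y|\le|F_y(s)|+|F_y(t)|$. Riemann sums and dominated convergence show that $L(r,y)=\int_{r_0}^rF_y$ is measurable and integrable, with $L(r,p)=\int_{r_0}^rF(s,p)\,ds$. The identity extends to endpoints in $\mathcal R$ by monotone convergence, applied to $L(r,y)-(r-r_0)F_y(r_0)$. The signs of $F(s,p)$ make $\Gamma(p)$ the unique minimizer.

By (a) and (b), the right derivative of $L$ is $\lambda F$ for a weight $\lambda$. It is at least $F$ by monotonicity. Since $F(r,\cdot)$ takes both signs, $\lambda=1$.

(d) Along a segment, $\Gamma$ is continuous and its level sets are intervals, so it is monotone. Hence $\{\Gamma>r\}$ and $\{\Gamma\le r\}$ are convex. For $r\in I$, separate them by a nonconstant affine function $p\mapsto V(r,p)$ on the simplex, nonpositive on the first set and nonnegative on the second.

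The sets $\{\Gamma>r\}$ and $\{\Gamma<r\}$ are nonempty and relatively open, so this function takes both signs. Each of its zeros is then a limit of points of either sign, and cannot belong to either open set. ∎

*Proof of Lemma 2.* (a) The function $f(r)-\int_{r_0}^rf'$ is nondecreasing, so $\int_s^tw\,df\ge\int_s^twf'$. Now apply Riemann–Stieltjes integration by parts.

(b) On $I$, the function $L_y-cr^2/2$ is convex exactly when $F_y-cr$ is nondecreasing. Likewise, $e^{-cL_y}$ is concave exactly when $e^{-cL_y}F_y$ is nondecreasing. These conditions imply (2) by differentiation. They follow from (2) by part (a), with $w=1$ and $w=e^{-cL_y}$ respectively. The integral of $F$ takes its limiting values at the endpoints, so the conclusion extends to $\mathcal R$. ∎
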